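# A full-step interior-point algorithm with square-root dependence on the handicap over arbitrary proper cones

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang and Xu proved that a full modified-Newton step method solves linear optimization problems in $O(\sqrt n\log(n\mu^0/\varepsilon))$ iterations. We extend this bound to Cartesian $P_*(\kappa)$ horizontal linear complementarity problems over products of arbitrary proper cones. The cones may carry any logarithmically homogeneous self-concordant barriers, with total parameter $\nu$. From a strictly feasible point that is nearly central in each block, our algorithm needs $O(\sqrt{\nu(1+\kappa)}\log(2\nu\mu^0/\varepsilon))$ iterations. Each iteration takes a full step, computed with one matrix factorization and $O(\log(2+\kappa))$ backsolves. Published bounds with the factor $\sqrt\nu$ are linear in $\kappa$, even for symmetric cones. For linear optimization itself, the order of the bound is unchanged.**

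***Index Terms*— complexity analysis, complementarity problem, interior-point algorithm, self-concordant barrier, modified-Newton direction.**

## I. Introduction

Polynomial interior-point methods (IPMs) for linear optimization (LO) go back to Karmarkar [1]. Among the simplest are those that always take a full step. Zhang and Xu [2, Theorem 11] analyzed such a method with the direction of Darvay [3]. Started near the central path, it multiplies the barrier parameter by $1-1/(3\sqrt n)$ in each iteration and reaches duality gap $\varepsilon$ in $O(\sqrt n\log(n\mu^0/\varepsilon))$ iterations.

The optimality conditions of LO form a $P_*(\kappa)$ linear complementarity problem [4] with $\kappa=0$. The handicap $\kappa$ measures the failure of monotonicity. Full-step methods have been carried over to this class [5], and to its Cartesian analogue [6] over symmetric cones [7], [8]. They halve the gap in $O((1+\kappa)\sqrt\nu)$ iterations, where $\nu$ is the rank of the cone. Higher-order methods [9]–[11] have not removed the linear dependence on $\kappa$.

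Recently, Ma, Végh and Vladu [12] obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations per halving. Their result concerns the nonnegative orthant, and the square root of $\kappa$ costs a higher power of $n$. We know of no published bound sublinear in $\kappa$ for other cones.

In this paper we obtain $O(\sqrt{\nu(1+\kappa)})$ iterations per halving for every product of proper cones with logarithmically homogeneous self-concordant barriers of total parameter $\nu$. As in [2], we assume exact arithmetic and a strictly feasible, nearly central starting point. The main result is Theorem 11.

An iteration uses one factorization and $O(\log(2+\kappa))$ backsolves. Even the total number of backsolves is never of higher order than $(1+\kappa)\sqrt\nu$ per halving. On the orthant it is of lower order than $n^{9/8}\sqrt{1+\kappa}$ when $\log(2+\kappa)=o(n^{5/8})$. For LO we recover the order in [2], with a larger constant.

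The algorithm replaces the gradient of the barrier by a rational model built from the simple function

$$\psi(t)=\frac{\rho^2}{\rho^2+t^2},\qquad \rho=\frac1{25}. \tag{1}$$

By counting complex zeros, we show that the solution curve of the model is holomorphic in a large disc, although the barrier need not be analytic. A short Taylor expansion of this curve gives the step. Power-series steps are due to earlier work [9], [10]. Refreshing a block only after it has moved far is Karmarkar's partial updating [1], and blockwise proximity for general barriers is used in [13].

Section II defines the direction, and Section III studies the simple function. Section IV presents and analyzes the algorithm. Section V concludes.

The subscript $j$ denotes the $j$th block of a vector. The symbol $\|\cdot\|$ is the Euclidean norm on $\mathbb R^m$ or $\mathbb C^m$. The product $y^Tz$ involves no complex conjugation.

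## II. The modified-Newton direction for conic complementarity

Let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_N\subset\mathbb R^n$, where each $\mathcal K_j$ is a proper cone (closed, convex, pointed, with nonempty interior). Let $\mathcal K^*$ be the dual cone. Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we consider

$$(CP)\qquad Qx+Rs=b,\quad x\in\mathcal K,\quad s\in\mathcal K^*,\quad x^Ts=0.$$

A pair is *strictly feasible* if $Qx+Rs=b$, $x\in\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K^*$. We assume the Cartesian $P_*(\kappa)$ property for some $\kappa\ge0$:

$$Qy+Rz=0\ \Longrightarrow\ y^Tz\ge-4\kappa\sum_{j=1}^N\max\{0,y_j^Tz_j\}\qquad(y,z\in\mathbb R^n). \tag{2}$$

We write $\gamma=\sqrt{1+4\kappa}$.

For LO, take $\mathcal K=\mathbb R^n_+$ and the equations $Ax=b$, $Bs=Bc$, where $A$ has full row rank and the rows of $B$ form a basis of its null space. Then $y^Tz=0$ in (2), so $\kappa=0$.

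### A. The central path

Let $F_j$ be a $\nu_j$-logarithmically homogeneous self-concordant barrier for $\mathcal K_j$. Put $F=\sum_jF_j$ and $\nu=\sum_j\nu_j$. For $a_j\in\operatorname{int}\mathcal K_j$, let $\|\cdot\|_{a_j}$ be the norm defined by $\nabla^2F_j(a_j)$ and $\|\cdot\|^*_{a_j}$ its dual. The norm $\|\cdot\|_a^*$ is defined likewise from $\nabla^2F(a)$. We use the following standard facts [14], [15].

**(B1)** $\nu_j\ge1$, $\ a_j^T\nabla F_j(a_j)=-\nu_j$, and $\|a_j\|_{a_j}=\|\nabla F_j(a_j)\|^*_{a_j}=\sqrt{\nu_j}$.

**(B2)** If $t=\|x_j-a_j\|_{a_j}<1$, then $x_j\in\operatorname{int}\mathcal K_j$, $\ \|\cdot\|^*_{x_j}\le\|\cdot\|^*_{a_j}/(1-t)$, and

$$\|\nabla F_j(x_j)-\nabla F_j(a_j)-\nabla^2F_j(a_j)(x_j-a_j)\|^*_{a_j}\le\frac{t^2}{1-t}.$$

**(B3)** If $\|z_j+\nabla F_j(a_j)\|^*_{a_j}<1$, then $z_j\in\operatorname{int}\mathcal K_j^*$.

The central path consists of the solutions, for $\mu>0$, of

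$$Qx+Rs=b,\qquad s/\mu+\nabla F(x)=0. \tag{3}$$

We measure the centering error in block $j$ by

$$\sigma_j(x,s;\mu)=\|s_j/\mu+\nabla F_j(x_j)\|^*_{x_j}.$$

For LO with the logarithmic barrier, this equals $|x_js_j/\mu-1|$.

### B. The classic-Newton direction

Linearizing (3) gives

$$Q\Delta x+R\Delta s=0,\qquad \nabla^2F(x)\Delta x+\Delta s/\mu=-(s/\mu+\nabla F(x)).$$

If the right side has local norm $\delta$, the usual estimates give a step of length $O(\gamma\delta)$ and a new residual $O(\gamma^2\delta^2)$. They guarantee progress only for $\delta=O(\gamma^{-2})$, which explains the factor $1+\kappa$ in the known bounds. We shall work with $\delta$ of order $\gamma^{-1}$.

### C. The model and its scaling

For each block we store an *anchor* $a_j\in\operatorname{int}\mathcal K_j$ and an *offset* vector $h_j$. With $H_j=\nabla^2F_j(a_j)$, we replace $\nabla F_j$ by

$$G_j(x_j)=\nabla F_j(a_j)+H_j(x_j-a_j)+\psi(\|x_j-a_j\|_{a_j})\,h_j. \tag{4}$$

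The offset absorbs a centering error of constant size at the anchor. The factor $\psi$ reduces this error as the block moves away. We call the model *admissible at $x$* if

$$\|x_j-a_j\|_{a_j}\le\rho\quad\text{and}\quad\|h_j\|^*_{a_j}\le\tau:=\frac1{100}\quad\text{for all }j. \tag{5}$$

Our proximity function is

$$\Psi(x,s;\mu)=\|s/\mu+G(x)\|_a^*.$$

Let $H=\operatorname{diag}(H_1,\dots,H_N)$, and define

$$u=H^{1/2}(x-a),\qquad w=H^{-1/2}h,\qquad p=H^{-1/2}(s/\mu+G(x)),$$

$$d_x=H^{1/2}\Delta x,\qquad d_s=H^{-1/2}\Delta s/\mu. \tag{6}$$

Thus $\|p\|=\Psi(x,s;\mu)$. The equation $Q\Delta x+R\Delta s=0$ says that $(d_x,d_s)$ lies in

$$\mathcal L=\{(y,z)\in\mathbb R^{2n}:QH^{-1/2}y+\mu RH^{1/2}z=0\}.$$

The scaling divides every block inner product by $\mu$, so the inequality in (2) holds on $\mathcal L$. We denote the complexification of $\mathcal L$ by $\mathcal L_{\mathbb C}$.

Finally, put $\varphi(z)=\rho^2/(\rho^2+z^Tz)$ and define $E$ blockwise by

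$$E_j(y_j)=\bigl(\varphi(u_j+y_j)-\varphi(u_j)\bigr)w_j.$$

For $x^+=x+\Delta x$ and $s^+=s+\Delta s$, definition (4) gives

$$\Psi(x^+,s^+;\mu)=\|p+d_x+d_s+E(d_x)\|. \tag{7}$$

### D. The modified-Newton direction

Consider the curve through the origin defined by

$$d_x(\alpha)+d_s(\alpha)+E(d_x(\alpha))=-\alpha p,\qquad(d_x(\alpha),d_s(\alpha))\in\mathcal L_{\mathbb C}. \tag{8}$$

At $\alpha=1$ it would make (7) vanish. Let $J=E'(0)$. Comparing powers of $\alpha$ gives, for $k=1,2,\dots$,

$$(I+J)d_x^{(k)}+d_s^{(k)}=q^{(k)},\qquad(d_x^{(k)},d_s^{(k)})\in\mathcal L. \tag{9}$$

Here $q^{(1)}=-p$. For $k\ge2$, the vector $q^{(k)}$ is the coefficient of $\alpha^k$ in $-E\bigl(\sum_{l=1}^{k-1}\alpha^ld_x^{(l)}\bigr)$.

The *modified-Newton direction of order $r$* is

$$d_x=\sum_{k=1}^rd_x^{(k)},\qquad d_s=\sum_{k=1}^rd_s^{(k)}, \tag{10}$$

and $(\Delta x,\Delta s)$ is recovered from (6).

After $d_s^{(k)}$ is eliminated, all the systems (9) have the same $n\times n$ matrix. Hence (10) costs one factorization and $r$ backsolves. The vectors $q^{(k)}$ come from the reciprocal of one scalar power series per block, which takes $O(r^2n)$ further operations.

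## III. The simple function

The function $\varphi$ extends $\psi(\|z\|)$ to complex vectors. We first bound it near the real space.

*Lemma 1:* The function $\varphi$ is holomorphic in a neighborhood of $\mathcal T=\{z\in\mathbb C^m:\|\operatorname{Im}z\|\le\rho/2\}$. For $z,z'\in\mathcal T$,

$$|\varphi(z)|\le\frac43,\qquad|\varphi(z)-\varphi(z')|\le\frac2\rho\|z-z'\|.$$

*Proof:* Let $D=1+z^Tz/\rho^2$ and $\lambda=\|z\|/\rho$. On $\mathcal T$,

$$\operatorname{Re}D=1+\frac{\|\operatorname{Re}z\|^2-\|\operatorname{Im}z\|^2}{\rho^2}\ge\max\Bigl\{\frac34,\ \lambda^2+\frac12\Bigr\}.$$

Since $\varphi=1/D$, holomorphy and the first bound follow. Moreover, $|D|^2\ge\frac34(\lambda^2+\frac12)\ge\frac34\sqrt2\,\lambda\ge\lambda$. Hence

$$\|\nabla\varphi(z)\|=\frac{2\lambda}{\rho|D|^2}\le\frac2\rho.$$

The second bound follows because $\mathcal T$ is convex. ■

*Corollary 1:* Suppose (5) holds, and $y_j,y_j'$ have imaginary parts of norm at most $\rho/2$. Then

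$$\|E_j(y_j)\|\le3\tau,\qquad\|E_j(y_j)-E_j(y_j')\|\le\tfrac12\|y_j-y_j'\|,\qquad\|\operatorname{Im}E_j(y_j)\|\le\tfrac12\|\operatorname{Im}y_j\|.$$

In particular, each block of the block-diagonal matrix $J$ has norm at most $1/2$.

*Proof:* The first two bounds follow from Lemma 1, $\|w_j\|\le\tau$ and $2\tau/\rho=1/2$. For the third, take $y_j'=\operatorname{Re}y_j$ and note that $E_j(y_j')$ is real. ■

The next bound will control the update of $\mu$.

*Lemma 2:* If (5) holds, then $\|G(x)\|_a^*\le1.05\sqrt\nu$.

*Proof:* By (4) and (B1), $\|G_j(x_j)\|^*_{a_j}\le\sqrt{\nu_j}+\rho+\tau\le1.05\sqrt{\nu_j}$. Square and sum over $j$. ■

## IV. Full modified-Newton step IPM

To *renew* block $j$ means to set

$$a_j:=x_j,\qquad h_j:=-s_j/\mu-\nabla F_j(x_j). \tag{11}$$

After a renewal, $s_j/\mu+G_j(x_j)=0$ and $\|h_j\|^*_{a_j}=\sigma_j(x,s;\mu)$. The gradient and Hessian of $F_j$ are evaluated only at renewals.

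> **Input:** accuracy $\varepsilon>0$, update parameter $\theta\in(0,1)$, order $r$, and a strictly feasible $(x^0,s^0)$ with $\mu^0>0$ such that $\max_j\sigma_j(x^0,s^0;\mu^0)\le\tau$.
>
> **begin**
>
> $x:=x^0$; $s:=s^0$; $\mu:=\mu^0$; renew every block.
>
> **while** $x^Ts>\varepsilon$
>
> 1. $\mu:=(1-\theta)\mu$.
> 2. Compute $(\Delta x,\Delta s)$ from (9), (10) and (6).
> 3. $x:=x+\Delta x$; $s:=s+\Delta s$.
> 4. Renew every block with $\|x_j-a_j\|_{a_j}\ge\rho$.
>
> **endwhile**
>
> **end**

Figure 1. IPM with full modified-Newton steps of order $r$.

We have to choose $\theta$ and $r$ so that the model stays admissible and $\Psi$ stays small.

### A. Some useful tools

The first lemma is a perturbed form of the classical bound on Newton directions [4]; see also [12, Theorem 1.1]. It is the only place where (2) is used.

*Lemma 3:* Let $(y,z)\in\mathcal L$ and $y+z+f=q$, where $f$ is real and $\|f_j\|\le\|y_j\|/2$ for all $j$. Then

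$$\|y\|\le2\gamma\|q\|,\qquad\|z\|\le4\gamma\|q\|.$$

*Proof:* For each block,

$$y_j^Tz_j=y_j^Tq_j-\|y_j\|^2-y_j^Tf_j\le\|y_j\|\|q_j\|-\tfrac12\|y_j\|^2\le\tfrac12\|q_j\|^2.$$

By (2) and the Cauchy–Schwarz inequality,

$$-2\kappa\|q\|^2\le y^Tz\le\|y\|\|q\|-\tfrac12\|y\|^2.$$

Thus $(\|y\|-\|q\|)^2\le\gamma^2\|q\|^2$, and $\|y\|\le(1+\gamma)\|q\|\le2\gamma\|q\|$. Finally, $\|z\|\le\|q\|+\frac32\|y\|\le4\gamma\|q\|$. ■

Suppose (5) holds. Taking $q=0$ and $f=0$ or $f=Jy$ shows that the maps

$$(y,z)\mapsto y+z,\qquad(y,z)\mapsto(I+J)y+z \tag{12}$$

are injective on $\mathcal L$. Since $\dim\mathcal L\ge n$, both are isomorphisms from $\mathcal L$ onto $\mathbb R^n$, and hence from $\mathcal L_{\mathbb C}$ onto $\mathbb C^n$. In particular, (9) has a unique solution.

We also need the Rouché principle in several complex variables.

*Lemma 4:* (See [16], [17].) Let $\Omega\subset\mathbb C^n$ be bounded and open, and let $\Phi$ be a holomorphic map from a neighborhood of $\overline\Omega$ to $\mathbb C^n$. For $q\notin\Phi(\partial\Omega)$, the equation $\Phi(d)=q$ has finitely many solutions in $\Omega$. Each has a positive integer multiplicity, which equals one exactly when $\Phi'$ is nonsingular there. The sum of the multiplicities is constant on each connected component of $\mathbb C^n\setminus\Phi(\partial\Omega)$.

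The next lemma is the main step. It applies the real estimate of Lemma 3 to the imaginary part of a complex solution.

*Lemma 5:* Suppose (5) holds and $\delta=\Psi(x,s;\mu)>0$. Then (8) has a solution that is holomorphic in the disc $|\alpha|<1/(100\gamma\delta)$, vanishes at $0$, and satisfies

$$\|\operatorname{Im}d_x(\alpha)\|\le2\gamma\delta|\operatorname{Im}\alpha|,\qquad\|\operatorname{Im}d_s(\alpha)\|\le4\gamma\delta|\operatorname{Im}\alpha|. \tag{13}$$

*Proof:* Put $\Phi(y,z)=y+z+E(y)$ and

$$\Omega=\{(y,z)\in\mathcal L_{\mathbb C}:\|\operatorname{Im}y\|<\rho/2,\ \|y+z\|<\sqrt N\}.$$

The first map in (12) identifies $\Omega$ with a bounded open subset of $\mathbb C^n$. By Lemma 1, $\Phi$ is holomorphic near $\overline\Omega$.

Let $\alpha$ lie in the disc, and let $(y,z)\in\overline\Omega$ satisfy $\Phi(y,z)=-\alpha p$. Then $(\operatorname{Im}y,\operatorname{Im}z)\in\mathcal L$ and

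$$\operatorname{Im}y+\operatorname{Im}z+\operatorname{Im}E(y)=-(\operatorname{Im}\alpha)p.$$

By Corollary 1, Lemma 3 applies with $f=\operatorname{Im}E(y)$. Thus $(y,z)$ satisfies the bounds in (13). In particular,

$$\|\operatorname{Im}y\|<\frac1{50}=\frac\rho2.$$

Also,

$$\|y+z\|\le|\alpha|\delta+\|E(y)\|<0.01+0.03\sqrt N<\sqrt N.$$

Hence no solution lies on $\partial\Omega$. By Lemma 4, the number of solutions in $\Omega$, counted with multiplicity, is the same for all $\alpha$ in the disc.

For $\alpha=0$, the bounds in (13) show that every solution is real. Since $E(0)=0$, Corollary 1 allows us to apply Lemma 3 with $f=E(y)$ and $q=0$. So the only solution is $(0,0)$. The derivative of $\Phi$ there is the second map in (12), which is nonsingular. The total multiplicity is therefore one.

Consequently, for each $\alpha$ in the disc there is exactly one solution in $\Omega$, and $\Phi'$ is nonsingular at it. By uniqueness and the holomorphic implicit function theorem, this solution depends holomorphically on $\alpha$. ■

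*Lemma 6:* Under the assumptions of Lemma 5, let $\beta=125\gamma\delta$. For all $k\ge1$,

$$\|d_x^{(k)}\|\le2\gamma\delta\beta^{k-1},\qquad\|d_s^{(k)}\|\le4\gamma\delta\beta^{k-1}.$$

*Proof:* The Taylor coefficients of the curve in Lemma 5 satisfy the recursion (9). By uniqueness they are the real vectors $d_x^{(k)},d_s^{(k)}$. The circle $|\alpha|=1/\beta$ lies in the disc of holomorphy, so

$$\beta^{-k}d_x^{(k)}=\frac1\pi\int_0^{2\pi}\operatorname{Im}d_x(e^{it}/\beta)\,\sin kt\,dt.$$

By (13) and the Cauchy–Schwarz inequality,

$$\beta^{-k}\|d_x^{(k)}\|\le\frac{2\gamma\delta}{\beta}\cdot\frac1\pi\int_0^{2\pi}|\sin t\,\sin kt|\,dt\le\frac{2\gamma\delta}\beta.$$

The same argument applies to $d_s^{(k)}$. ■

### B. Feasibility of a full modified-Newton step

Suppose $Qx+Rs=b$ and the model is admissible at $x$. We call the step (10) *acceptable* if, before any renewal,

$$\|d_x\|\le\frac{2\rho}5,\qquad\Psi(x^+,s^+;\mu)\le\frac1{1000\gamma}. \tag{14}$$

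*Lemma 7:* After an acceptable step, $(x^+,s^+)$ is strictly feasible and $\sigma_j(x^+,s^+;\mu)\le1/50$ for all $j$. If $\|x_j^+-a_j\|_{a_j}\ge\rho$, then $\sigma_j(x^+,s^+;\mu)\le\tau$.

*Proof:* The linear equations are preserved because $(d_x,d_s)\in\mathcal L$. By (5) and (14),

$$t:=\|x_j^+-a_j\|_{a_j}\le\frac{7\rho}5=0.056.$$

Thus $x_j^+\in\operatorname{int}\mathcal K_j$ by (B2). From (4),

$$\begin{aligned}s_j^+/\mu+\nabla F_j(x_j^+)={}&\bigl[s_j^+/\mu+G_j(x_j^+)\bigr]-\psi(t)h_j\\&+\bigl[\nabla F_j(x_j^+)-\nabla F_j(a_j)-H_j(x_j^+-a_j)\bigr].\end{aligned}$$

In the norm $\|\cdot\|^*_{a_j}$, the three terms are at most $0.001$, $\ 0.01\psi(t)$ and $t^2/(1-t)<0.0034$. Changing norms by (B2) gives

$$\sigma_j(x^+,s^+;\mu)\le\frac{0.0044+0.01\psi(t)}{0.944}.$$

Since $\psi\le1$, this is less than $1/50$, and (B3) yields $s_j^+\in\operatorname{int}\mathcal K_j^*$. If $t\ge\rho$, then $\psi(t)\le1/2$, and the bound is at most $0.0094/0.944<\tau$. ■

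### C. Duality gap

*Lemma 8:* If $\sigma_j(x,s;\mu)\le1/50$ for all $j$, then $x^Ts\le1.02\,\nu\mu$.

*Proof:* By (B1),

$$\frac{x^Ts}\mu=\nu+\sum_jx_j^T\bigl(s_j/\mu+\nabla F_j(x_j)\bigr)\le\nu+\frac1{50}\sum_j\sqrt{\nu_j}\le1.02\,\nu.\qquad■$$

### D. Convergence of order $r+1$

*Theorem 9:* Suppose (5) holds and $\delta=\Psi(x,s;\mu)\le1/(250\gamma)$. Then

$$\|d_x\|\le\frac{2\rho}5,\qquad\Psi(x^+,s^+;\mu)\le14\gamma\delta\,(125\gamma\delta)^r.$$

*Proof:* If $\delta=0$, the step is zero. Otherwise $0<\beta\le1/2$, and Lemma 6 gives $\|d_x\|\le4\gamma\delta\le2\rho/5$. The point $\alpha=1$ lies in the disc of Lemma 5. Summing the tails of the two series gives

$$\|d_x-d_x(1)\|\le4\gamma\delta\beta^r,\qquad\|d_s-d_s(1)\|\le8\gamma\delta\beta^r.$$

By (8), $p=-d_x(1)-d_s(1)-E(d_x(1))$. Substituting this into (7) and using Corollary 1, we obtain

$$\Psi(x^+,s^+;\mu)\le\tfrac32\|d_x-d_x(1)\|+\|d_s-d_s(1)\|\le14\gamma\delta\beta^r.\qquad■$$

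### E. The effect of renewal and parameter update on the proximity function

*Theorem 10:* Consider the condition

$$\text{the model is admissible at }x\quad\text{and}\quad\Psi(x,s;\mu)\le\frac1{1000\gamma}. \tag{15}$$

(i) It holds at the new iterate after an acceptable step and the renewals in Figure 1.

(ii) Whenever it holds,

$$\Psi(x,s;(1-\theta)\mu)\le\frac1{1000\gamma}+1.051\sqrt\nu\,\frac\theta{1-\theta}.$$

*Proof:* (i) A renewed block has distance zero from its anchor and contributes nothing to $\Psi$. Its offset has norm at most $\tau$ by Lemma 7. Every other block is within distance $\rho$ of its anchor, and its offset and contribution to $\Psi$ are unchanged by the renewals.

(ii) Lemma 2 gives

$$\|s/\mu\|_a^*\le\|G(x)\|_a^*+\Psi(x,s;\mu)\le1.051\sqrt\nu.$$

The claim now follows from

$$\frac s{(1-\theta)\mu}+G(x)=\Bigl(\frac s\mu+G(x)\Bigr)+\frac\theta{1-\theta}\cdot\frac s\mu.\qquad■$$

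### F. Fixing the parameters

We choose

$$\theta=\frac1{400\gamma\sqrt\nu},\qquad r=6+\lceil\log_2\gamma\rceil. \tag{16}$$

Suppose (15) holds at the start of an iteration. Since $\theta\le1/400$, Theorem 10(ii) shows that after the update of $\mu$,

$$\Psi\le\frac1\gamma\Bigl(\frac1{1000}+\frac{1.051}{399}\Bigr)<\frac1{250\gamma}.$$

Theorem 9 then gives $\|d_x\|\le2\rho/5$ and

$$\Psi(x^+,s^+;\mu)\le\frac{14}{250}\,2^{-r}\le\frac{14}{250\cdot64\,\gamma}<\frac1{1000\gamma}.$$

So the step is acceptable, and Theorem 10(i) restores (15).

The initial renewals give an admissible model with $\Psi=0$. By induction, every step is acceptable and the algorithm is well defined.

### G. Iteration complexity

*Theorem 11:* Let $\mathcal K$ be a product of $N$ proper cones with logarithmically homogeneous self-concordant barriers of total parameter $\nu$, and let $(CP)$ satisfy (2). Suppose that $(x^0,s^0)$ is strictly feasible, $\max_j\sigma_j(x^0,s^0;\mu^0)\le1/100$, and $0<\varepsilon\le\nu\mu^0$. With the parameters (16), the algorithm in Figure 1 returns a strictly feasible pair with $x^Ts\le\varepsilon$ after at most

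$$T=\left\lceil400\sqrt{\nu(1+4\kappa)}\,\log\frac{2\nu\mu^0}\varepsilon\right\rceil$$

iterations. Each iteration factors one Newton matrix and uses $6+\lceil\frac12\log_2(1+4\kappa)\rceil$ backsolves. The total number of gradient–Hessian evaluations of individual barriers $F_j$ is at most $N+\frac25\sqrt N\,T$.

*Proof:* All steps are acceptable by Section IV-F. By Lemmas 7 and 8, the $k$th iterate is strictly feasible and satisfies

$$x^Ts\le1.02\,\nu\mu^0(1-\theta)^k\le2\nu\mu^0e^{-k\theta}.$$

This is at most $\varepsilon$ for $k=T$. The cost of an iteration was given in Section II-D.

There are $N$ initial renewals. Between two consecutive renewals of block $j$, its anchor is fixed, and the lengths $\|(d_x)_j\|$ of its steps sum to at least $\rho$. In one iteration,

$$\sum_j\|(d_x)_j\|\le\sqrt N\|d_x\|\le\tfrac25\rho\sqrt N.$$

Hence there are at most $\frac25\sqrt N\,T$ further renewals. ■

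For a symmetric cone with the barrier $-\log\det$, the parameter $\nu$ is the rank. Theorem 11 thus replaces the factor $1+\kappa$ in [7], [8] by $\sqrt{1+\kappa}$. It applies equally to nonsymmetric cones, such as exponential and power cones.

The following corollary uses exactly the starting assumptions of [2, Theorem 11]. Its case $\kappa=0$ recovers the order of that bound.

*Corollary 2:* Let $\mathcal K=\mathbb R^n_+$ with blocks of size one, and assume (2). Let $(x^0,s^0)$ be strictly feasible with $(x^0)^Ts^0=n\mu^0\ge\varepsilon>0$ and

$$\sum_j\Bigl(1-\sqrt{x_j^0s_j^0/\mu^0}\Bigr)^2\le\frac12.$$

With suitably weighted logarithmic barriers, $O(\sqrt{n(1+\kappa)}\log(2n\mu^0/\varepsilon))$ iterations suffice.

*Proof:* Let $\bar\mu=\min_jx_j^0s_j^0$. Then $\bar\mu\ge(1-1/\sqrt2)^2\mu^0>\mu^0/12$. Take $F_j(x_j)=-\nu_j\log x_j$ with $\nu_j=x_j^0s_j^0/\bar\mu\ge1$. Then $\sigma_j(x^0,s^0;\bar\mu)=0$, $\ \nu\bar\mu=n\mu^0$ and $\nu<12n$. Apply Theorem 11 with initial barrier parameter $\bar\mu$. ■

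The starting condition of Theorem 11 does not involve $\kappa$. This allows the handicap to be unknown.

*Corollary 3:* Under the assumptions of Theorem 11, the bound $O(\sqrt{\nu(1+\kappa)}\log(2\nu\mu^0/\varepsilon))$, with $O(\log(2+\kappa))$ backsolves per iteration, can be attained without knowing $\kappa$.

*Proof:* Use the trial values $\hat\gamma=1,2,4,\dots$ in place of $\gamma$ in (14) and (16). Whenever a step violates (14), restart from $(x^0,s^0,\mu^0)$ with the next value.

Lemmas 7 and 8 and Theorem 10 hold with any $\hat\gamma\ge1$ in place of $\gamma$. The systems (9) are solvable for every admissible model. So each run either is abandoned or ends correctly within $\lceil400\hat\gamma\sqrt\nu\log(2\nu\mu^0/\varepsilon)\rceil$ iterations.

Property (2) persists when $\kappa$ is increased, so a run with $\hat\gamma\ge\gamma$ is never abandoned. All trial values are therefore below $2\gamma$. Summing the geometric series gives the bound. ■

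## V. Conclusion

The full-step iteration bound for LO extends, with $n$ replaced by $\nu(1+4\kappa)$, to Cartesian $P_*(\kappa)$ problems over arbitrary proper cones, given a strictly feasible start that is nearly central in each block. Only gradients and Hessians of the barriers are needed, because the higher-order terms come from the simple function (1).

We have not optimized the constants, and we claim no improvement in order when $\kappa=0$. Two questions are left open here: whether a bounded number of backsolves per iteration suffices for general cones, and what bound holds from an infeasible start.
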